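# Stochastic approximation with randomized gains and an unbounded likelihood: a Wald-type consistency theorem

Claude

*Autonomous unpublished manuscript*

The likelihood of a location–scale mixture is unbounded, so a high likelihood is no evidence of a good fit. We show that it becomes such evidence along the path of an unconstrained stochastic approximation (SA) algorithm, if the starting point is random and each gain is slightly randomized. For a sample of size $N$ from a bounded density with a finite moment, the time-averaged squared Hellinger error is at most twice the shortfall of the running log-likelihood from that of the true density, plus a remainder. For long runs, the remainder is small whenever the gains are small but no smaller than $\exp\{-o(N/\log N)\}$. The result covers exponential power mixtures with fixed shapes in $[1,2]$, and normal mixtures with unrestricted covariance matrices in a regression parametrization. The normal shape is critical. In a two-component spherical mixture whose second shape is fixed above 1, the inequality fails if the first shape exceeds 2 or is estimated.

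*Keywords and Phrases:* stochastic approximation algorithm, unbounded likelihood, exponential power mixture models, implicit regularization.

## 1 Introduction

Let $X_1,\ldots,X_N$ be observations in $\mathbb R^p$ with density $f_0$, to which we fit a model $f(x\mid\theta)$, $\theta\in\mathbb R^d$, through the equations

$$\frac1N\sum_{i=1}^N H(\theta,X_i)=0,\qquad H(\theta,x)=\nabla_\theta\log f(x\mid\theta).\tag{1}$$

There are usually many roots. The customary procedure is to run an algorithm from several starting points and keep the fit with the highest likelihood. Its justification goes back to Wald (1949): under regularity conditions, any estimator whose likelihood is at least that of the truth is consistent. For location–scale mixtures this is false. One component can shrink onto one observation and send the likelihood to infinity, however badly the others fit (Kiefer and Wolfowitz, 1956). The EM algorithm falls into these singularities very quickly (Biernacki and Chrétien, 2003). The established remedies are constraints on the scales (Hathaway, 1985; Tanaka and Takemura, 2006) and penalties (Chen, Tan and Zhang, 2008).

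Zhang and Liang (2008) proposed to solve irregular equations such as (1) by the SA method of Robbins and Monro (1951), resampling one observation at each step. Their main example is the exponential power mixture with unconstrained log-scales. Their convergence proof, however, needs the path to stay in a compact set free of irregular points, and their application treats the mixture likelihood as bounded. Later theory for non-smooth objectives, such as that of Davis *et al.* (2020), also assumes a bounded path. These results leave open whether the algorithm can be trusted when it is free to approach the singularities.

We show that a version of Wald's theorem holds along the SA path, with no constraint, penalty or compactness assumption. The only changes to the algorithm are a random start and a random perturbation of the gains, of any fixed relative size. The reason is that a high peak of the likelihood has large curvature, and large curvature makes the update expand volume. Sustained expansion requires the update to fold the parameter space onto itself, and for a small gain it can do so only at exceptional observations. Theorem 2 turns this into a finite-sample inequality under four conditions, and Theorem 3 verifies them for mixtures with fixed shapes in $[1,2]$. Theorems 4 and 5 show how high the peaks can get, and why shapes above 2 must be excluded.

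That large curvature destabilizes gradient methods is well known (Wu, Ma and E, 2018; Cohen *et al.*, 2021). Ahn, Zhang and Sra (2022) and Chemnitz and Engel (2024) prove that unstable minima are not limits, and Damian, Nichani and Lee (2023) analyze the dynamics near the stability threshold. Litman (2026) obtains a global identity for the curvature along the step, for smooth losses that are bounded below. Tuci *et al.* (2026) relate generalization to volume growth, assuming a bounded Lipschitz loss and a compact attractor. These results do not cover a loss that tends to $-\infty$ along an unbounded path. Our comparison of volume growth with the number of preimages follows the idea of folding entropy in Ruelle (1996). Generic gains were used to preserve absolute continuity by Bianchi, Hachem and Schechtman (2022), and truncated log-likelihood ratios by Wong and Shen (1995).

Section 2 describes the algorithm, and section 3 contains the general theorems. Section 4 treats mixtures. Section 5 applies the results to the choice among restarts, and section 6 discusses their limitations.

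## 2 A stochastic approximation algorithm with randomized gains

Fix $\delta\in(0,1]$ and nominal gains $g_t\in(0,1/2]$, which need not decrease. Given the sample, let $Z_1,Z_2,\ldots$ be drawn from it with replacement, and let $U_1,U_2,\ldots$ be uniform on $[0,1]$. These variables and $\theta_0$ are independent. The algorithm is

$$\theta_{t+1}=\theta_t+\gamma_tH(\theta_t,Z_{t+1}),\qquad \gamma_t=g_t(1+\delta U_{t+1}).\tag{2}$$

The algorithm of Zhang and Liang corresponds to $\delta=0$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\log^+x=\max(\log x,0)$. The positive constants $c$ and $C$ may change from line to line.

A set or function is *definable* if it is described by a first-order formula over the reals involving polynomials and the exponential function. This permits logarithms, real powers, jumps and poles, and derivatives of definable functions are definable. By Wilkie (1996), this structure is o-minimal, which has the following consequences (van den Dries and Miller, 1996; Laskowski, 1992).

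- A definable function is $C^2$ on an open set of full Lebesgue measure.
- The sets in a definable family have a uniformly bounded number of connected components.
- A definable family of sets is a Vapnik–Chervonenkis (VC) class.

The perturbation of the gains prevents a step from cancelling a given vector too accurately.

LEMMA 1. *Let $v_0,v_1$ be Euclidean vectors or complex numbers, not both zero, and let $U$ be uniform on $[0,1]$. With $C_\delta=6\delta^{-1/2}$,*

$$E|v_0+(1+\delta U)v_1|^{-1/2}\le C_\delta\max(|v_0|,|v_1|)^{-1/2}.$$

*Proof.* If $|v_0|\ge4|v_1|$, the norm on the left is at least $|v_0|/2$. Otherwise, projection onto $v_1$ shows that it is at least $|v_1|\,|1+\delta U-a|$ for some real constant $a$. Finally, $E|1+\delta U-a|^{-1/2}\le3\delta^{-1/2}$. □

## 3 A consistency theorem for the SA algorithm

### 3.1 Curvature along the path

In this subsection the sample is fixed and $H$ need not be a gradient. We use two conditions.

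**B1.** $H(\theta,x)$ is definable.

**B2.** $\theta_0$ has a density bounded by some $K\ge1$.

Let $\Theta_x$ be an open set of full measure on which $H(\cdot,x)$ is $C^1$, with Jacobian $J(\theta,x)$. Every $\theta_t$ has an absolutely continuous law. Indeed, suppose that this holds at time $t$. Then almost surely $\theta_t\in\Theta_{Z_{t+1}}$, and $\det\{I+\gamma J(\theta_t,Z_{t+1})\}$ vanishes for at most $d$ values of $\gamma$. The update is thus almost surely a local diffeomorphism at $\theta_t$, which gives the claim at time $t+1$.

Let $\sigma_t$ be the spectral radius of $g_tJ(\theta_t,Z_{t+1})$. Given $\varepsilon\in(0,1/4]$, call Borel sets $Q_t(x)\subset\Theta_x$ *quiet* if $g_t\|J(\cdot,x)\|\le\varepsilon$ on $Q_t(x)$, and $\theta\mapsto\theta+\gamma H(\theta,x)$ is injective on $Q_t(x)$ for every $\gamma\in[g_t,2g_t]$. Empty sets are allowed. Put

$$\nu_n=\#\{t<n:\theta_t\notin Q_t(Z_{t+1})\}.$$

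THEOREM 1. *Assume B1–B2. There is a constant $C_0$, depending only on $H$ and $\delta$, such that for all quiet sets, $n\ge1$ and $y\ge1$, with probability at least $1-2e^{-y}$,*

$$\sum_{t<n}\log^+\sigma_t\le C_0\{\nu_n\log(1/\varepsilon)+n\varepsilon+\log(1+|\theta_n|)+\log K+y\}.\tag{3}$$

*Proof.* First condition on all the $Z_t$ and $U_t$. Let $T_t$ be the update map at time $t$, and let $\mathcal R_t$ be the open subset of $\Theta_{Z_{t+1}}$ on which $\det T_t'\neq0$. Points of $\mathcal R_t$ are isolated in their fibres under $T_t$. By B1, a fibre contains at most $M$ of them, where $M$ depends only on $H$.

Set $w_t=1/(1+\varepsilon)$ on $Q_t(Z_{t+1})$ and $w_t=\varepsilon/\{(1+\varepsilon)M\}$ elsewhere. These weights add up to at most one over the part of any fibre in $\mathcal R_t$. The area formula therefore gives, for every measurable $\psi\ge0$,

$$\int_{\mathcal R_t}w_t(\theta)\,|\det T_t'(\theta)|\,\psi(T_t\theta)\,\mathrm d\theta\le\int\psi.$$

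Apply this successively for $t=n-1,\ldots,0$, starting from $\psi(\theta)=(1+|\theta|)^{-d-1}$. With $D_t=|\det T_t'(\theta_t)|$, we obtain

$$E\Big[\psi(\theta_n)\prod_{t<n}w_t(\theta_t)D_t\Big]\le CK.$$

By Markov's inequality, with probability at least $1-e^{-y}$,

$$\sum_{t<n}\log D_t\le n\varepsilon+\nu_n\log(M/\varepsilon)+(d+1)\log(1+|\theta_n|)+\log(CK)+y.\tag{4}$$

Next, $D_t=\prod_j|1+(1+\delta U_{t+1})\zeta_j|$, where the $\zeta_j$ are the eigenvalues of $g_tJ(\theta_t,Z_{t+1})$. Condition on the past and on $Z_{t+1}$. Hölder's inequality and Lemma 1 bound the conditional mean of $D_t^{-1/(2d)}$ by $C_\delta\max(1,\sigma_t)^{-1/(2d)}$. Hence the product of

$$C_\delta^{-1}\{\max(1,\sigma_t)/D_t\}^{1/(2d)}$$

over the non-quiet steps is a supermartingale starting at one. At a quiet step, $\log^+\sigma_t=0$ and $-\log D_t\le-d\log(1-2\varepsilon)\le4d\varepsilon$. Thus, with probability at least $1-e^{-y}$,

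$$\sum_{t<n}(\log^+\sigma_t-\log D_t)\le2d(\nu_n\log C_\delta+y)+4dn\varepsilon.$$

Adding (4) proves (3). □

Take empty quiet sets and $y=2\log n$. The Borel–Cantelli lemma then gives $\limsup n^{-1}\sum_{t<n}\log^+\sigma_t\le C$ almost surely on paths of subexponential growth. For a gradient $H$, the algorithm thus keeps the local Lipschitz constant of order $1/g_t$ at most steps, even when $H$ has jumps or poles. The statistical result needs the finer form (3), because there the cost per step must tend to zero.

### 3.2 A Wald-type inequality

Now let $X_1,\ldots,X_N$ be independent with a bounded density $f_0$ that has a finite moment of some positive order. It need not belong to the model. Let $H=\nabla_\theta\log f$ where this gradient exists, and $H=0$ elsewhere. We take $\Theta_x$ to be the largest open set on which $f(x\mid\cdot)$ is $C^2$.

For $R\ge1$, say that $x$ is *$R$-regular at $\theta$* if $f(x\mid\cdot)$ is $C^2$ on the open ball of radius $1/R$ about $\theta$, with gradient and Hessian of norm at most $R$ there. We assume the following for some constant $c_1\ge1$.

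**C1.** The densities $f(x\mid\theta)$ are positive, and definable in $(x,\theta)$.

**C2.** For each $x$ and almost every $\theta$, $f(x\mid\theta)\le c_1\{1+\|J(\theta,x)\|\}^{c_1}$.

**C3.** For all $\theta$ and $R\ge1$, $\Pr(X_1\text{ is not }R\text{-regular at }\theta)\le c_1R^{-1/c_1}$.

**C4.** For every sample and every run satisfying B2, almost surely,

$$\log(1+|\theta_n|)\le c_1\Big\{1+|\theta_0|+\sum_{t<n}\gamma_t+\log n+\log(1+\max_i|X_i|)\Big\}.$$

Condition C2 says that high peaks are sharp. None of the conditions bounds the likelihood or the path. Define

$$S_n=\frac1n\sum_{t<n}\log f(Z_{t+1}\mid\theta_t),\qquad l_0=\frac1N\sum_{i=1}^N\log f_0(X_i),$$

$$h^2(\theta)=\int\big\{f(x\mid\theta)^{1/2}-f_0(x)^{1/2}\big\}^2\,\mathrm dx.$$

The running log-likelihood $S_n$ is a by-product of the algorithm. Also put

$$\bar g=\frac1n\sum_{t<n}g_t,\qquad g_*=\min_{t<n}g_t,\qquad L=\log(N/g_*).$$

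THEOREM 2. *Assume C1–C4, with $f_0$ as above. There are constants $C,\kappa>0$, depending only on the model, $f_0$ and $\delta$, such that a sample of size $N\ge2$ has the following property with probability at least $1-C/N$.*

*Take any nominal gains, any law of $\theta_0$ satisfying B2 and $|\theta_0|\le K$, and any $1\le y\le n$. Then, with conditional probability at least $1-3e^{-y}$,*

$$\frac1{2n}\sum_{t<n}h^2(\theta_t)\le l_0-S_n+C\Big\{\bar g^{\,\kappa}+\frac{L\log N}{N}+L\sqrt{\frac yn}+\frac Kn\Big\}.\tag{5}$$

The gains and the initial law may depend on the sample. There is no upper limit on $n$ or on $\sum g_t$.

*Proof.* **The event for the sample.** Let $P_0$ and $P_N$ be the true and empirical distributions. Splitting according to the size of $|x|$ and using the moment assumption gives $P_0(f_0<s)\le Cs^c$. So, with probability at least $1-C/N$,

$$\max_i|X_i|\le N^C,\qquad\min_if_0(X_i)\ge N^{-C}.\tag{6}$$

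Consider the sets

$$\{\min(f(\cdot\mid\theta),V)>sf_0\},\quad\{\min(f(\cdot\mid\theta),V)<sf_0\},\quad\{f_0<s\},$$

together with the sets $I(\theta,R)$ of points that are not $R$-regular at $\theta$, for all values of the parameters. They are preimages of definable families under $x\mapsto(x,f_0(x))$, so they form a VC class. By the relative deviation inequalities for VC classes (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability at least $1-1/N$ every set $A$ in the class satisfies

$$|P_N(A)-P_0(A)|\le\sqrt{\alpha P_0(A)}+\alpha,\qquad\alpha=C\log N/N.\tag{7}$$

Fix a sample satisfying (6) and (7).

**Cutting off the peaks.** Put $V=\max\{c_1(2/g_*)^{c_1},\sup f_0\}$. As $J$ is symmetric, $\sigma_t=g_t\|J(\theta_t,Z_{t+1})\|$. By C2, almost surely,

$$\log f(Z_{t+1}\mid\theta_t)\le\log\min\{f(Z_{t+1}\mid\theta_t),V\}+c_1\log^+\sigma_t.\tag{8}$$

Write $f=f(\cdot\mid\theta)$ and $W_\theta=\max[\log\{\min(f,V)/f_0\},-2]$. We have

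$$W_\theta\le2\big(\sqrt{f/f_0}-1\big),\qquad|W_\theta|\le4\big|\sqrt{f/f_0}-1\big|.$$

Hence $P_0W_\theta\le-h^2(\theta)$ and $P_0W_\theta^2\le16h^2(\theta)$. On the sample, $|W_\theta|\le CL$ by (6). Integrating (7) over the level sets of $W_\theta$ gives

$$P_NW_\theta-P_0W_\theta\le2\int_0^{CL}\Big\{\sqrt{\alpha P_0(|W_\theta|>s)}+\alpha\Big\}\,\mathrm ds.$$

The range $s<1/N$ contributes at most $C\alpha$. On the rest, use $2\sqrt{\alpha u}\le su/16+16\alpha/s$. The right-hand side is then at most $P_0W_\theta^2/32+C\alpha L$. Therefore

$$P_NW_\theta\le-\tfrac12h^2(\theta)+C\alpha L\quad\text{for all }\theta.\tag{9}$$

**Quiet sets.** Let $R=\varepsilon^{-b}$, where $b\ge1$ and $\varepsilon\le1/4$ will be chosen below. If $g_t\le\varepsilon/(6R^4)$, set

$$Q_t(x)=\{\theta:x\notin I(\theta,R),\ f(x\mid\theta)\ge1/R\}.$$

Otherwise let $Q_t(x)$ be empty. The latter happens for at most $6n\bar gR^4/\varepsilon$ values of $t<n$.

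Within distance $1/(2R^2)$ of a point of $Q_t(x)$, we have $f\ge1/(2R)$, and hence $|H|\le2R^2$ and $\|J\|\le6R^4$. Suppose that two points of $Q_t(x)$ have the same image under a step with gain $\gamma\le2g_t\le1/(12R^4)$. Their distance is at most $4\gamma R^2\le1/(3R^2)$. So $\gamma H$ is Lipschitz with constant $1/2$ on the segment joining them, and they coincide. The sets $Q_t(x)$ are thus quiet.

**Paying for the other steps.** By (3) and (8), each non-quiet step adds $\Lambda=c_1C_0\log(1/\varepsilon)$ to our bound on $nS_n$. Steps with $f<1/R$ may be frequent, but their low likelihood offsets this cost:

$$\log\min(f,V)+\Lambda1\{f<1/R\}\le\log f_0+W_\theta+\Lambda1\{f_0<e^{\Lambda+2}/R\}.\tag{10}$$

Indeed, if $f<1/R$ and $f_0\ge e^{\Lambda+2}/R$, the left-hand side is at most $\log f_0-2$. The other cases follow from the definition of $W_\theta$.

Let $G_\theta$ be the right-hand side of (10) plus $\Lambda1_{I(\theta,R)}$. By (3), (8) and (10), with probability at least $1-2e^{-y}$,

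$$nS_n\le\sum_{t<n}G_{\theta_t}(Z_{t+1})+C\Big\{\frac{n\bar gR^4\Lambda}{\varepsilon}+n\varepsilon+\log(1+|\theta_n|)+\log K+y\Big\}.\tag{11}$$

Since $e^\Lambda=\varepsilon^{-c_1C_0}$, we can fix $b$ so large that $\{f_0<e^{\Lambda+2}/R\}$ and every $I(\theta,R)$ have $P_0$-measure at most $C\varepsilon^2$. Now take $\kappa=1/(4b+3)$ and $\varepsilon=\bar g^{\,\kappa}/4$. Then $\bar gR^4/\varepsilon\le C\varepsilon^2$, $\Lambda\varepsilon^2\le C\varepsilon$ and $\Lambda\le CL$. By (7) and (9),

$$P_NG_\theta\le l_0-\tfrac12h^2(\theta)+C(\varepsilon+\alpha L).$$

On the sample, $|G_\theta|\le CL$. Azuma's inequality shows that, with probability at least $1-e^{-y}$,

$$\sum_{t<n}\{G_{\theta_t}(Z_{t+1})-P_NG_{\theta_t}\}\le CL\sqrt{ny}.$$

Finally, C4 and (6) give $\log(1+|\theta_n|)\le C(K+n\bar g+\log n+\log N)$. Substituting these bounds into (11) and dividing by $n$ proves (5). □

## 4 Estimation in exponential power mixtures

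Split $x$ into blocks $x_1,\ldots,x_q$ of dimensions $p_1,\ldots,p_q$, and let $\xi_j=(1,x_1^\tau,\ldots,x_{j-1}^\tau)^\tau$. We consider the model

$$f(x\mid\theta)=\sum_{k=1}^m\omega_k\varphi_k(x),\qquad\varphi_k=\prod_{j=1}^q\varphi_{kj},\tag{12}$$

$$\varphi_{kj}=\frac{\Gamma(1+p_j/2)}{\pi^{p_j/2}\,\Gamma(1+p_j/\beta_k)\,\lambda_{kj}^{p_j}}\exp\Big\{-\Big(\frac{|u_{kj}|}{\lambda_{kj}}\Big)^{\beta_k}\Big\},\qquad u_{kj}=\mu_{kj}\xi_j-x_j.$$

The parameter $\theta$ consists of the matrices $\mu_{kj}$, the log-scales $s_{kj}=\log\lambda_{kj}$ and the log-odds $\omega_k^*=\log(\omega_k/\omega_m)$, $k<m$. The shapes $\beta_k$ are fixed unless stated otherwise.

For $q=1$, this is the spherical model of Zhang and Liang in their parametrization, and $\mu_k$ is the centre of component $k$. For $q=p$ and $\beta_k=2$, it is the family of all $m$-component normal mixtures, each component being written as a sequence of regressions.

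Fix $k$ and $j$, and drop them from the notation. Let $P=P(k\mid x)=\omega_k\varphi_k/f$ and $z=|u|/\lambda$. For $u\ne0$, a step with gain $\gamma$ at the observation $x$ is

$$\mu'=\mu-Au\xi^\tau,\qquad s'=s+A|u|^2-\gamma p_jP,\qquad A=\gamma\beta P|u|^{\beta-2}\lambda^{-\beta}.\tag{13}$$

The log-odds $\omega_k^*$ changes by $\gamma(P-\omega_k)$. Note that $A|u|^2=\gamma P\beta z^\beta$.

### 4.1 Verification of the conditions

THEOREM 3. *Let the shapes in (12) be fixed in $[1,2]$, and let $f_0$ be bounded with a finite moment of some positive order. Then C1–C4 hold, and so does the conclusion of Theorem 2.*

*Proof.* Condition C1 is immediate.

**Condition C2.** We may assume that $f\ge m$ and that all $u_{kj}\ne0$. Choose $k$ with $P\ge1/m$, so that $\varphi_k\ge f/m$. Then choose $j$ with $\varphi_{kj}^{1/p_j}\ge(f/m)^{1/p}\ge1$, and put $\rho=|u|$. Since $\varphi_{kj}\le C\min(\lambda^{-p_j},\rho^{-p_j})$, both $\lambda$ and $\rho$ are bounded, and $1/\lambda\ge cf^{1/p}$.

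Differentiate $\log f$ with respect to $s$, and with respect to the first column of $\mu$ in the direction $u/\rho$. This gives the following entries of $J$:

$$J_{\rho\rho}=P\beta z^\beta\rho^{-2}\{(1-P)\beta z^\beta-(\beta-1)\},$$

$$J_{\rho s}=P\beta z^\beta\rho^{-1}\{\beta-(1-P)(\beta z^\beta-p_j)\}.$$

Either entry can vanish, but

$$\rho J_{\rho\rho}+J_{\rho s}=P\beta z^{\beta-1}\lambda^{-1}\{1+(1-P)p_j\}.$$

If $\beta z^\beta\ge(\beta-1)/2$, then $z^{\beta-1}\ge c$, and this identity gives $\|J\|\ge c/\lambda$. Otherwise $\beta>1$ and $z<1$. As $\beta\le2$, we then have $|J_{\rho\rho}|\ge cz^{\beta-2}\lambda^{-2}\ge c/\lambda$. In both cases $f\le C\|J\|^p$.

**Condition C3.** Let $0<r<1$ and $D=r^{-1/(2p)}$. Since $f_0$ is bounded, the set

$$\{x:|x|\le D,\ |u_{kj}|\ge r\text{ for all }k,j\}$$

has probability at least $1-CD^{-c}-CD^pr$, uniformly in $\theta$. For $x$ in this set, moving $\theta$ by at most $r/(4D)$ leaves every $|u_{kj}|\ge r/2$.

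The factor $\varphi_{kj}$ is a constant times $|u|^{-p_j}z^{p_j}e^{-z^\beta}$. Each differentiation introduces a polynomial in $z^\beta$ and at most a factor $|\xi|/|u|$. So $\varphi_{kj}$ and its first two derivatives are bounded by $CD^2r^{-p_j-2}$ on this neighbourhood. The weights have bounded derivatives. Thus $x$ is $R$-regular whenever $R\ge Cr^{-C}$, which proves C3.

**Condition C4.** Put $D=1+\max_i|X_i|$ and $B=1+|\theta_0|+p\sum_{t<n}\gamma_t+\log D$. Up to time $n$, we have $s\ge-B$, $|\omega_k^*|\le B$ and $|\xi|\le D\le e^B$. Call a step *large* if $A|u|^2>4B$.

Before the first large step, $A|u|\le\max(4B,2e^{2B})$, as is seen by treating $|u|\ge1$ and $|u|<1$ separately. So each step moves $\mu$ by at most $Ce^{3B}$. The first large step moves it by at most

$$2e^{2B}(1+|u|)D\le Ce^{4B}(1+|\mu|).$$

After that step, $s\ge3B$ up to time $n$, so $\lambda^{-\beta}\le D^{-2}$. If $|u|<1$, a step then moves $\mu$ by at most 2. If $|u|\ge1$, then $A\le2D^{-2}$, and the identity $\mu'=\mu(I-A\xi\xi^\tau)+Ax_j\xi^\tau$ gives $|\mu'|\le|\mu|+2$.

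Hence $|\mu|\le Cne^{7B}$ throughout. Each step raises $s$ by at most $2e^{2B}(1+|u|)^2$, and $|u|\le D(1+|\mu|)$. Condition C4 follows. □

### 4.2 The height of the peaks

For the rest of this section, $q=1$. The next bound needs no random start. It also covers the shapes below one, for which $H$ has poles.

THEOREM 4. *Let the shapes be fixed in $(0,2]$, and let $\theta_0$ be any point none of whose centres $\mu_k^{(0)}$ is an observation. There is a constant $C$, depending only on $m$, $p$, the shapes and $\delta$, such that for all $i$ and $n$,*

$$\frac1n\sum_{t<n}E\log^+\{g_t^{p/2}f(X_i\mid\theta_t)\}\le CN\Big\{1+\frac1n\sum_k\log^+\frac1{|\mu_k^{(0)}-X_i|}\Big\}.$$

*Proof.* Let $\Psi_k=\log^+(1/|\mu_k-X_i|)$. A step takes $v_0=\mu_k-X_i$ to $v_0+(1+\delta U_{t+1})v_1$, where $v_1$ is the $\mu_k$-part of $g_tH(\theta_t,Z_{t+1})$. By Lemma 1 and the inequality $\log^+x\le2\sqrt x$,

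$$E(\Psi_k'\mid\theta_t,Z_{t+1})\le\Psi_k-\min\{\Psi_k,\log^+(|v_1|/|v_0|)\}+2C_\delta.\tag{14}$$

In particular, almost surely no centre ever hits an observation.

Suppose that $Z_{t+1}=X_i$. Write $f=f(X_i\mid\theta_t)$, and choose $k$ with $P(k\mid X_i)\ge1/m$. Then $f\le C\lambda^{-p}e^{-z^\beta}\le C|v_0|^{-p}$. As $\beta\le2$, the function $z^{\beta-2}e^{2z^\beta/p}$ is bounded away from zero, so

$$|v_1|/|v_0|=g_t\beta Pz^{\beta-2}\lambda^{-2}\ge cg_tf^{2/p}.$$

For this $k$, the minimum in (14) is therefore at least $p^{-1}\log^+(g_t^{p/2}f)-C$. In all other cases it is non-negative. Consequently,

$$E\Big(\sum_k\Psi_k'\,\Big|\,\theta_t\Big)\le\sum_k\Psi_k+C-\frac1{pN}\log^+\{g_t^{p/2}f(X_i\mid\theta_t)\}.$$

Take expectations and sum over $t$. □

### 4.3 Collapse and the critical shape

Components can nevertheless collapse, so the compactness assumption mentioned in section 1 can fail with positive probability. Let $m\ge2$, let $X_1$ differ from the other observations, and assume the following.

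**D.** The log-likelihood of $X_2,\ldots,X_N$ under the mixture of components $2,\ldots,m$ has a local maximum at which all shapes exceed one, no centre is one of these observations, and the Hessian is negative definite.

Condition D holds almost surely if $m=2$, $N\ge3$, $\beta_2>1$ is fixed and the sample has a density. In that case the centre minimizes the strictly convex function $\sum_{i\ge2}|X_i-\mu|^{\beta_2}$, and it is almost surely not an observation. At the maximum, the Hessian in $(\mu,s)$ is block diagonal and negative definite.

We say that a shape is *estimated* if its logarithm is included in $\theta$, as in Zhang and Liang (2008). In the next theorem $\delta=0$ is allowed.

THEOREM 5. *Assume D. Let $g_t=g(t+t_0)^{-a}$, where $g>0$, $1/2<a\le1$ and $t_0$ is sufficiently large. In each case below there is a non-empty open set of starting points from which the following holds with probability at least $1/2$. We have $\mu_1\to X_1$ and $\lambda_1\to0$, the values $f(X_i\mid\theta_t)$ for $i\ge2$ stay between positive constants, and:*

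*(i) if $\beta_1\in(1,2)$ is fixed, $a<1$ and $\delta$ is sufficiently small, then $\lambda_1^2/g_t$ and $g_t^{p/2}f(X_1\mid\theta_t)$ stay between positive constants;*

*(ii) if $\beta_1>2$ is fixed, or if $\beta_1$ is estimated, then*

$$\log f(X_1\mid\theta_t)\ge\frac{p^2}{2N}\sum_{i<t}\gamma_i-C\quad\text{for all }t.$$

*Proof.* Let $\vartheta$ collect the log-odds and the parameters of components $2,\ldots,m$. Drop the index 1 from the remaining parameters, and put $u=\mu-X_1$, $T=t+t_0$ and $\tau_t=\sum_{i<t}\gamma_i$. Call step $t$ a *visit* if $Z_{t+1}=X_1$.

The $\vartheta$-part of $H(\theta,x)$ is

$$P(1\mid x)\nabla\log\omega_1+\{1-P(1\mid x)\}\nabla\log\sum_{k\ge2}\omega_k\varphi_k(x).$$

Replace $P(1\mid X_1)$ by 1 and the other $P(1\mid X_i)$ by 0. The sample mean of this expression then becomes the gradient of $N^{-1}\{\log\omega_1+(N-1)\log(1-\omega_1)+l\}$, where $l$ is the log-likelihood in D. This function has a non-degenerate local maximum $\vartheta^*$, with $\omega_1=1/N$.

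Hence there are $r,\eta>0$ with the following properties. The $\vartheta$-part of $H$ is bounded for $|\vartheta-\vartheta^*|\le r$. Its sample mean has a non-positive inner product with $\vartheta-\vartheta^*$ whenever $r/2\le|\vartheta-\vartheta^*|\le r$ and

$$P(1\mid X_1)\ge1-\eta,\qquad\max_{i\ge2}P(1\mid X_i)\le\eta.\tag{15}$$

Let $V_t$ be the squared distance from $\vartheta_t$ to the ball of radius $r/2$ about $\vartheta^*$, and start with $V_0=0$. This function of $\vartheta$ has a Lipschitz gradient. So $V_t+C\sum_{i\ge t}g_i^2$ is a non-negative supermartingale until (15) fails or $|\vartheta_t-\vartheta^*|>r$. By the maximal inequalities and a union bound, for large $t_0$ the following hold together with probability at least $1/2$:

- $|\vartheta_t-\vartheta^*|\le r$ up to and including the first time that (15) fails;
- for every $t$, the sum of $\gamma_i$ over the visits $i<t$ is within 1 of $\tau_t/N$;
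- every interval $[t,t+3N\log T)$ contains a visit.

We work on this event. We prove by induction bounds on the first component that imply both (15) and the conclusions. Throughout the induction, $\lambda$ and $|u|$ are small and $\beta$ lies in a compact subset of $(1,\infty)$. Thus, for $i\ge2$, the probability $P(1\mid X_i)$ and the coordinates of $H(\theta,X_i)$ belonging to the first component are at most $e^{-1/\lambda}$ in absolute value.

**Case (i).** Put

$$v=|u|(\beta g_t\lambda^{-\beta})^{-1/(2-\beta)},\qquad\zeta=\log(\beta g_t/\lambda^2),$$

so that $z=ve^{\zeta/(2-\beta)}$. The map $v\mapsto v^{\beta-1}-v$ has the fixed point $v^*=2^{-1/(2-\beta)}$, with derivative $2\beta-3\in(-1,1)$. Choose a closed interval $I\subset(0,1)$ centred at $v^*$ that is mapped into a smaller concentric interval. Choose $\zeta_-<\zeta_+$ so that, for $v\in I$, we have $\beta z^\beta\le p/2$ when $\zeta\le\zeta_-$, and $\beta z^\beta\ge2p$ when $\zeta\ge\zeta_+$.

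Start with $v$ near $v^*$ and $\zeta\in(\zeta_-,\zeta_+)$. The induction hypothesis is that $v\in I$ and $\zeta_--1\le\zeta\le\zeta_++1$. It implies that $z$ is bounded and $P=P(1\mid X_1)=1-O(g_t^{p/2})$. By (13), a visit gives

$$v'=|(1+\delta U)Pv^{\beta-1}-v|\{1+O(g_t)\},\qquad\zeta'=\zeta+2\gamma_tP(p-\beta z^\beta)+O(1/T).$$

Before the first visit, and between successive visits, $v$ and $\zeta$ change by $O(T^{-1}\log T)=o(g_t)$. For small $\delta$ and large $t_0$, it follows that $v$ stays in $I$.

A visit changes $\zeta$ by $O(g_t)$. It raises $\zeta$ by at least $pg_t/2$ if $\zeta\le\zeta_-$, and lowers it by at least that amount if $\zeta\ge\zeta_+$. These changes dominate those between visits, so the bounds on $\zeta$ persist. Since $f(X_1\mid\theta_t)$ is comparable to $\lambda^{-p}$, this proves (i).

**Case (ii).** If $\beta$ is fixed, put $\beta^*=\beta$. If it is estimated, a visit changes $\log\beta$ by

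$$\gamma_tP\{\chi(\beta)-\beta z^\beta\log z\},\qquad\chi(\beta)=\frac p\beta\,\frac{\Gamma'(1+p/\beta)}{\Gamma(1+p/\beta)}.\tag{16}$$

The minimum of $\Gamma$ on the positive axis is at $1.4616\ldots$. So $\chi$ changes sign from positive to negative at $\beta^*=p/0.4616\ldots>2$.

Choose $\epsilon>0$ with $(1-a)(1+2\epsilon)<a$. Choose $b>0$ and a closed interval $I\subset(2,\infty)$ of positive length, centred at $\beta^*$, on which $1+\epsilon\le b(\beta-2)\le1+2\epsilon$. Put $w=|u|\lambda^{-\beta/(\beta-2)}|s|^{-b}$. At $X_1$ we then have

$$A=\gamma_t\beta Pw^{\beta-2}|s|^{b(\beta-2)},\qquad z=w\lambda^{2/(\beta-2)}|s|^b.$$

Start with $w<1$, $\beta$ near $\beta^*$ and $s_0\in(-\bar s-1,-\bar s)$, where $\bar s$ is large. The induction hypothesis is

$$\beta\in I,\qquad w\le3,\qquad-p\tau_t\le s_t-s_0\le p+1-p\tau_t/(2N).\tag{17}$$

Under (17), $z$ and $1-P$ are uniformly small. Once $\bar s$ is fixed, take $t_0$ so large that $\gamma_t|s_t|^{1+2\epsilon}$ is uniformly small. In particular, $A\le1$.

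At a visit, $s$ decreases by an amount between $p\gamma_t/2$ and $p\gamma_t$. By (16), $\beta$ changes by $O(\gamma_t)$, and it moves towards $\beta^*$ if it is outside the middle third of $I$. Also $|u'|=(1-A)|u|$, so

$$w'\le w\exp(-A+C\gamma_t|s|).$$

If $w\ge1$, then $A\ge\gamma_t|s|^{1+\epsilon}$ and the exponent is negative. Thus $w'\le\max(w,2)$ at every visit.

At any other step, each of $s$, $\beta$ and $w$ changes by at most $\gamma_t\lambda_t$. By (17), the sum of these changes is at most $Ce^{-\bar s}$, with $C$ independent of $\bar s$ and $t_0$. Together with the bound on the gains spent at visits, this shows that (17) persists. Finally, $\log f(X_1\mid\theta_t)\ge-ps_t-C$, which proves (ii). □

Case (i) shows that the exponent $p/2$ in Theorem 4 cannot be lowered. It also gives $S_n=\{p/(2N)\}\log(1/g_n)+O(1)$, so a term of order $\log(1/g_*)/N$ is necessary in (5).

In case (ii) with $a<1$, $S_n$ grows at least as fast as a multiple of $n^{1-a}$, with probability at least $1/2$. Take $\theta_0$ uniform on a ball in the open set. Inequality (5) with $y=\log n$ would give $S_n=O(\log n)$ with probability tending to one. Hence, for $m=2$ and fixed $\beta_2>1$, the conclusion of Theorem 2 fails for almost every sample of size $N\ge3$ if $\beta_1$ exceeds 2 or is estimated.

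## 5 Applications

Theorem 2 justifies choosing among restarts by their likelihood, without discarding degenerate runs. Make $k$ independent runs of length $n$, with the same nominal gains. Select the run with the largest $S_n$, and set

$$\hat f=\frac1n\sum_{t<n}f(\cdot\mid\theta_t)$$

along that run. Let $h^2(\hat f)$ be its squared Hellinger distance from $f_0$. The quantities $k$, $n$ and $g_t$ may depend on $N$.

COROLLARY 1. *Assume the setting of Theorem 3, and let $\theta_0$ have a fixed bounded density with bounded support.*

*(i) If $\bar g\to0$, $\log(1/g_*)=o(N/\log N)$ and $L^2\log(2k)=o(n)$, then*

$$h^2(\hat f)\le2(l_0-\max S_n)+o_P(1),$$

*where the maximum is over the runs.*

*(ii) Suppose that all shapes equal 2, that $f_0=f(\cdot\mid\theta^*)$ with non-singular Fisher information, and that the initial density is positive near $\theta^*$. Let $g_t=g(t+1)^{-a}$, with $1/2<a\le1$ and $g$ a sufficiently small constant. If $n\ge N$, $\log n=o(N/\log N)$, $k\to\infty$ and $\log k\le\sqrt n$, then $h^2(\hat f)\to0$ in probability.*

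*Proof.* For (i), choose $y$ with $y-\log k\to\infty$ and $L^2y=o(n)$. By a union bound, (5) holds for all the runs with probability tending to one. The squared Hellinger distance is convex in the density, so (i) follows.

The assumptions of (ii) imply those of (i), so it suffices to find one good run. Near $\theta^*$, the first two derivatives of $\log f(x\mid\theta)$ are bounded by a polynomial in $|x|$. By the uniform law of large numbers, there is a ball $\mathcal B$ of radius $r$ about $\theta^*$ on which the following hold with probability tending to one. The mean log-likelihood has Hessian at most $-cI$, its maximizer $\hat\theta$ in $\mathcal B$ tends to $\theta^*$, and $P_N\sup_{\mathcal B}|H|^2\le C$.

Until the run leaves $\mathcal B$, the quantity $V_t=|\theta_t-\hat\theta|^2$ therefore satisfies

$$E(V_{t+1}\mid\theta_t)\le(1-cg_t)V_t+Cg_t^2.$$

For small $g$, the supermartingale inequality shows that a run starting within $r/4$ of $\theta^*$ never leaves $\mathcal B$ with probability at least $1/2$. Iterating the recursion shows that the expectation of $V_t$ on the event of no exit tends to zero, uniformly in $N$. On that event,

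$$|\log f(x\mid\theta_t)-\log f_0(x)|\le|\theta_t-\theta^*|\sup_{\mathcal B}|H(\cdot,x)|.$$

Also, $n^{-1}\sum_{t<n}\log f_0(Z_{t+1})-l_0\to0$ in probability, by Chebyshev's inequality. So for each $\eta>0$ and large $N$, every run has conditional probability at least $c>0$ of achieving $S_n\ge l_0-\eta$. As the runs are independent and $k\to\infty$, one of them does so with probability tending to one. □

Inequality (5) also gives a rate. Take the constant nominal gain $N^{-1/\kappa}$, a fixed $K$ and $y=\log N$. For any $n\ge N^2$, however large, a single run satisfies

$$h^2(\hat f)\le2(l_0-S_n)+C(\log N)^2/N$$

with probability at least $1-C/N$. The remainder is the parametric rate up to logarithms, although the supremum of the likelihood is infinite.

## 6 Discussion

Under the conditions of Theorem 2, the SA algorithm need not stay away from the singularities of the likelihood in order to be useful. A component may collapse, but the gain limits what this adds to the running log-likelihood. For exponential power mixtures the protection extends to the normal shape and no further. Above that shape the density has a flat top, and a peak can grow at an exponential rate without making the update unstable. An estimated shape can settle in this range, which is a reason to keep the shapes fixed when no constraint is placed on the scales.

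The results have several limitations. The upper bounds concern time averages, not the last iterate. They use $\delta>0$, and we do not know whether (5) holds for unperturbed gains. Theorem 2 says that a run with a high likelihood is accurate, while the existence of such a run is proved only in the setting of Corollary 1(ii). For shapes below one we have proved Theorem 4 but not (5). Finally, the conditions depend on the parametrization, the constants depend on the dimension, and the exponent $\kappa$ has not been optimized.

## References

Ahn, K., J. Zhang and S. Sra (2022), Understanding the unstable convergence of gradient descent, *Proceedings of the 39th International Conference on Machine Learning*.

Bianchi, P., W. Hachem and S. Schechtman (2022), Convergence of constant step stochastic gradient descent for non-smooth non-convex functions, *Set-Valued and Variational Analysis* **30**, 1117–1147.

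Biernacki, C. and S. Chrétien (2003), Degeneracy in the maximum likelihood estimation of univariate Gaussian mixtures with EM, *Statistics & Probability Letters* **61**, 373–382.

Boucheron, S., O. Bousquet and G. Lugosi (2005), Theory of classification: a survey of some recent advances, *ESAIM: Probability and Statistics* **9**, 323–375.

Chemnitz, D. and M. Engel (2024), Characterizing dynamical stability of stochastic gradient descent in overparameterized learning, arXiv:2407.20209.

Chen, J., X. Tan and R. Zhang (2008), Inference for normal mixtures in mean and variance, *Statistica Sinica* **18**, 443–465.

Cohen, J. M., S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar (2021), Gradient descent on neural networks typically occurs at the edge of stability, *International Conference on Learning Representations*.

Damian, A., E. Nichani and J. D. Lee (2023), Self-stabilization: the implicit bias of gradient descent at the edge of stability, *International Conference on Learning Representations*.

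Davis, D., D. Drusvyatskiy, S. Kakade and J. D. Lee (2020), Stochastic subgradient method converges on tame functions, *Foundations of Computational Mathematics* **20**, 119–154.

van den Dries, L. and C. Miller (1996), Geometric categories and o-minimal structures, *Duke Mathematical Journal* **84**, 497–540.

Hathaway, R. J. (1985), A constrained formulation of maximum-likelihood estimation for normal mixture distributions, *The Annals of Statistics* **13**, 795–800.

Kiefer, J. and J. Wolfowitz (1956), Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters, *Annals of Mathematical Statistics* **27**, 887–906.

Laskowski, M. C. (1992), Vapnik–Chervonenkis classes of definable sets, *Journal of the London Mathematical Society* **45**, 377–384.

Litman, E. (2026), The origin of edge of stability, arXiv:2604.20446.

Robbins, H. and S. Monro (1951), A stochastic approximation method, *Annals of Mathematical Statistics* **22**, 400–407.

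Ruelle, D. (1996), Positivity of entropy production in nonequilibrium statistical mechanics, *Journal of Statistical Physics* **85**, 1–23.

Tanaka, K. and A. Takemura (2006), Strong consistency of the maximum likelihood estimator for finite mixtures of location–scale distributions when the scale parameters are exponentially small, *Bernoulli* **12**, 1003–1017.

Tuci, M., C. Korkmaz, U. Şimşekli and T. Birdal (2026), Generalization at the edge of stability, arXiv:2604.19740.

Wald, A. (1949), Note on the consistency of the maximum likelihood estimate, *Annals of Mathematical Statistics* **20**, 595–601.

Wilkie, A. J. (1996), Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *Journal of the American Mathematical Society* **9**, 1051–1094.

Wong, W. H. and X. Shen (1995), Probability inequalities for likelihood ratios and convergence rates of sieve MLEs, *The Annals of Statistics* **23**, 339–362.

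Wu, L., C. Ma and W. E (2018), How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective, *Advances in Neural Information Processing Systems* **31**.

Zhang, J. and F. Liang (2008), Convergence of stochastic approximation algorithms under irregular conditions, *Statistica Neerlandica* **62**, 393–403.
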